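# A Sharp Vocabulary Threshold for Linear Representations in a Random Latent Concept Model with Vanishing Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. explain linear representations using pairs of tokens that differ in one of $m$ binary concepts. A random vocabulary of polynomial size contains no such pairs. We determine how linear the learned representation is in this case. We draw $V$ tokens uniformly from the concept cube, together with polynomially many, and at least $Vm^4$, random contexts. Each context fixes $r\ge 4\log_2 m$ concepts. We study global minimizers of the full cross-entropy with free embeddings of dimension at least $m\log^3 m$, as weight decay vanishes and then $m\to\infty$.

Suppose that $V/(mr2^r/4)\to\alpha>0$. The fraction of unembedding variance that is linear in the concepts tends to $1$ if $\alpha>1$ and to $0$ if $\alpha<1$. This holds for all positive token and context frequencies. For a fixed mixture of context sizes $r+O(1)$, the limit minimizes an explicit convex function and can lie strictly between $0$ and $1$. Whenever it is positive, the concept directions are orthogonal and agree between embedding and unembedding space, asymptotically and in mean square. In dimension at least $V$, gradient flow with weight decay reaches the minimizers from almost every initialization.

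## 1 Introduction

Many interpretability methods treat a concept as a direction in the representation space of a language model [PCV24]. Why training should produce such directions, and why it does so only in some settings, is not well understood [LCCH26].

Jiang, Rajendran, Ravikumar, Aragam and Veitch [JRR+24] introduced a model for this question. A token is a vector of $m$ binary concepts, and a context reveals some of them. They showed that gradient descent on one subproblem of next token prediction aligns the differences between tokens that differ in a single concept. Their theory works with all $2^m$ concept vectors, and they examine incomplete vocabularies by simulation. They also report much weaker alignment in LLaMA-2 than in their simulations.

This leaves two questions. Does linearity survive when the vocabulary is an exponentially small part of the concept space? Can the model account for representations that are only partly linear?

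We answer both for uniformly random vocabularies and contexts, under the full loss with vanishing weight decay and in the range of sizes given in Assumption 1. A context that fixes $r$ concepts admits about $s=V2^{-r}$ next tokens. If all contexts have this size, the representation changes at

$$s=\frac{mr}{4}.$$

A constant factor above this value, the concepts linearly explain almost all of the unembedding. A constant factor below it, they explain almost none. On both sides, an exactly linear representation with one extra coordinate for token frequency fits the data arbitrarily well.

In this model, then, linearity does not require counterfactual pairs, and a good fit does not imply it. It is governed by the ambiguity of the next token. When a context admits few tokens, listing them is cheaper than describing them by their concepts.

The paper proceeds in three steps.

1. Section 2 sets up the model with a sparse vocabulary and defines a measure of linearity.
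2. Section 3 gives the limit of this measure, including partially linear limits for mixtures of context sizes.
3. Section 4 shows that a nonvanishing linear part consists, in mean square, of orthogonal and matched concept directions.

All proofs are in the appendices.

## 2 Problem setting

### 2.1 Latent conditional model with a sparse vocabulary

We write concept values as $\pm1$ and an unknown value as $0$.

**Tokens.** The tokens $y\in[V]$ have independent uniform concept vectors $c^y\in\{\pm1\}^m$. Their frequencies $p(y)>0$ are arbitrary and may depend on these vectors. In particular, the concepts may be dependent under $p$.

**Contexts.** A context is a vector $d\in\{-1,0,1\}^m$, and its core $A$ is its set of nonzero coordinates. Its admissible tokens are

$$Y_d=\{y:c^y_i=d_i\text{ for all }i\in A\}.$$

As in [JRR+24], the distribution $p(\cdot\mid d)$ is $p$ conditioned on $Y_d$.

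Fix a finite set of integers $j$, called types, with weights $w_j>0$ that sum to one. We draw $d^1,\dots,d^N$ independently of each other and of the vocabulary. Each has type $j$ with probability $w_j$, a uniform core of size $r+j$, and uniform signs. The training frequencies $\pi_n>0$ are arbitrary.

**Assumption 1.** Put $a=mr/4$. As $m\to\infty$, for a constant $C_0$,

$$r\ge4\log_2m,\qquad \frac{V}{a2^r}\to\alpha\in(0,\infty],\qquad Vm^4\le N\le m^{C_0},$$

and the representation dimension satisfies $k\ge m\log^3m$.

Thus $r=\Theta(\log m)$, and $k$ may be much smaller than $V$. Write

$$\beta_j=2^j/\alpha\in[0,\infty)$$

for the limiting ratio of $a$ to the expected number of admissible tokens of type $j$. "With high probability" (w.h.p.) means with probability tending to one. W.h.p. every context has both admissible and inadmissible tokens (Lemma 9).

### 2.2 Next token prediction

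The embeddings $f_n\in\mathbb R^k$ and unembeddings $g(y)\in\mathbb R^k$ are free parameters. They form the rows of $F$ and $G$. The objective is

$$
-\sum_n\pi_n\sum_y p(y\mid d^n)\log\frac{e^{\langle f_n,g(y)\rangle}}{\sum_{y'}e^{\langle f_n,g(y')\rangle}}
+\frac\lambda2\big(\|F\|_F^2+\|G\|_F^2\big). \tag{1}
$$

A **limit geometry** is a limit point, as $\lambda\downarrow0$ with the data fixed, of global minimizers of (1) scaled to unit norm. Every minimizer has $\sum_yg(y)=0$, because centering preserves the loss and reduces the penalty.

**Notation.** Write $\langle u,v\rangle_V=V^{-1}\sum_yu(y)v(y)$, allowing one argument to be vector valued, and $\|g\|_V^2=V^{-1}\sum_y\|g(y)\|^2$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Measuring linearity.** The probability that some two tokens differ in at most one concept is at most $V^2(m+1)2^{-m}\to0$. A definition based on counterfactual pairs therefore cannot be used. We use the explained variance

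$$R^2(g)=1-\min_{v_0,\dots,v_m\in\mathbb R^k}\frac{\|g-v_0-\sum_ic_iv_i\|_V^2}{\|g\|_V^2}.$$

On the complete vocabulary, $R^2=1$ says exactly that all steering vectors of each concept are equal.

## 3 Linearity

### 3.1 The limiting degree of linearity

For $\theta\in[0,1]$ define

$$D_j(\theta)=\theta+\beta_j(1-\theta),\qquad J(\theta)=\sum_j\frac{w_j}{D_j(\theta)},$$

with $1/0=\infty$. We exclude the critical case in which every $\beta_j$ equals $1$. Then $J$ is strictly convex and has a unique minimizer $\theta_*$.

**Theorem 1 (Degree of linearity).** *Under Assumption 1 and outside the critical case, w.h.p. every limit geometry satisfies*

$$R^2(g)=\theta_*+o(1).$$

*The statement is uniform over all positive $p$ and $\pi$ and all limit geometries.*

Since $J'(\theta)=\sum_jw_j(\beta_j-1)/D_j(\theta)^2$, there are three phases.

| Condition | Limit of $R^2$ |
|---|---|
| $\sum_jw_j\beta_j\le1$ | $1$ |
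| $\alpha<\infty$ and $\sum_jw_j\beta_j^{-2}\le\sum_jw_j\beta_j^{-1}$ | $0$ |
| Otherwise | The root of $J'$ in $(0,1)$ |

**Corollary 2 (Sharp threshold).** *Under Assumption 1, suppose that every context fixes exactly $r$ concepts. W.h.p. every limit geometry has $R^2=1-o(1)$ if $\alpha>1$, and $R^2=o(1)$ if $\alpha<1$.*

For an example of the third phase, let half of the contexts admit about $4a$ tokens and half admit about $a/4$. Then $\theta_*=7/9$. Varying the two weights produces every value in $(0,1)$. Partial linearity can therefore be a property of the optimum, even with unlimited training and dimension.

### 3.2 Why the threshold appears

Call $(f,g)$ **feasible** if, for each $n$, the logits $\langle f_n,g(y)\rangle$ are constant on $Y_{d^n}$ and at least $1$ lower outside it. Define

$$\operatorname{cost}(f,g)=\Big(\frac1N\sum_n\|f_n\|^2\Big)\|g\|_V^2.$$

Vanishing weight decay selects feasible pairs of low cost (Appendix A).

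Two feasible pairs are easy to describe. The linear code $g(y)=c^y$, $f_n=d^n/2$ costs about $a$. A memorizing code gives the tokens orthonormal vectors and embeds each context as the sum of its admissible tokens. It costs about $s$. Giving a fraction $\theta$ of the unembedding variance to the first code and the rest to the second costs about $aJ(\theta)$ (Appendix B).

The main work is the converse: no representation with $R^2=\theta$ does asymptotically better, whatever its nonlinear part. We prove this with dual certificates (Appendices C and D).

The natural certificate compares the admissible tokens with those that violate one constraint. It is not sharp, because the admissible tokens have chance correlations with concepts outside the core. We remove these correlations by reweighting the admissible tokens, which is allowed because their logits are equal.

### 3.3 Reaching the minimizers

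**Proposition 3.** *If $k\ge V$ and $\lambda>0$, gradient flow on (1) converges to a global minimizer from Lebesgue-almost every initialization.*

This is a standard landscape argument [ZDZ+21], included in Appendix E. For $k\ge V$, our theorems therefore describe the endpoints of gradient flow along any sequence $\lambda\downarrow0$.

## 4 Orthogonality

Define the directions of concept $i$ in the two spaces by

$$\bar g_i=\frac1V\sum_yc_i^yg(y),\qquad \bar f_i=\frac1N\sum_nd_i^nf_n.$$

For centered $g$, the first is a positive multiple of the usual difference of means. Put $\sigma^2=m^{-1}\sum_i\|\bar g_i\|^2$ and $\tau^2=m^{-1}\sum_i\|\bar f_i\|^2$.

**Theorem 4 (Orthogonal and matched directions).** *In the setting of Theorem 1, suppose $\theta_*>0$. W.h.p., and with the same uniformity, every limit geometry admits orthonormal vectors $e_1,\dots,e_m$ such that*

$$\frac1m\sum_i\Big(\|\bar g_i/\sigma-e_i\|^2+\|\bar f_i/\tau-e_i\|^2\Big)=o(1),$$

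$$\Big\|g-\sigma\sum_ic_ie_i\Big\|_V^2=(1-\theta_*+o(1))\|g\|_V^2.$$

When $\theta_*=1$, the tokens lie, in mean square, at the vertices of a regular cube, although almost none of its vertices occur in the vocabulary. This holds however dependent the concepts are under $p$.

## 5 Literature review

**Linear representations.** The model and the questions of matching and orthogonality come from [JRR+24]. Korchinski et al. [KKBW25] derive analogies from the spectrum of a co-occurrence model with binary attributes, and find them robust to pruning the vocabulary. Their embeddings come from a prescribed spectral construction. Wang et al. [WJF25] study networks supervised by the latent labels. Yang et al. [YSL26] obtain partial alignment for two concepts under squared loss, with all four classes present. Uselis et al. [UDO26] derive linear and orthogonal structure from requirements of compositional generalization. We know of no earlier sharp vocabulary threshold for linearity under cross-entropy.

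**Geometry of next token prediction.** The margin constraints above are due to Thrampoulidis [Thr24]. Zhao et al. [ZBVT24] show that, for $k\ge V$, vanishing weight decay minimizes the nuclear norm subject to them; see also [ZT25]. We find the asymptotic value of this program for random concept data and the linear part of its solutions. The memorizing code is related to neural collapse [PHD20]. Zhao et al. [ZPT26] study a loss of semantic structure over training time with one-hot labels. The idea that parameter norm selects between memorizing and structured solutions at a critical data size appears in work on grokking [VSK+23].

**Techniques.** Dual certificates and their correction come from matrix completion [CR09, Gro11]. Treating the high-degree part of a kernel matrix as diagonal follows [ElK10, GMMM21]. Our use of folds is a form of cross-fitting [CCD+18].

## 6 Conclusion

For the random model of Assumption 1 with vanishing weight decay, the numbers of admissible tokens determine how linear the representation is. The same formula covers linear, partly linear and nonlinear optima.

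The results are asymptotic and in mean square, and the error terms in the proofs decay slowly. We do not prove exact linearity for individual tokens. We also do not treat unregularized training, dimension $k=m$, or nonuniformly sampled vocabularies. Whether ambiguity predicts linearity in trained language models remains an empirical question.

## References

- [CCD+18] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
- [CR09] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- [ElK10] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.
- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
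- [Gro11] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
- [JRR+24] Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam, V. Veitch. On the origins of linear representations in large language models. arXiv:2403.03867.
- [KKBW25] D. Korchinski, D. Karkada, Y. Bahri, M. Wyart. On the emergence of linear analogies in word embeddings. 2025.
- [LCCH26] S. Lee, M. Canby, I. Cho, J. Hockenmaier. A survey on the linear representation hypothesis. arXiv:2609.22695.
- [LPP+19] J. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- [PCV24] K. Park, Y. J. Choe, V. Veitch. The linear representation hypothesis and the geometry of large language models. *ICML*, 2024.
- [PHD20] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
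- [RZH03] S. Rosset, J. Zhu, T. Hastie. Margin maximizing loss functions. *NeurIPS*, 2003.
- [Thr24] C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. *NeurIPS*, 2024.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [UDO26] A. Uselis, A. Dittadi, S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264.
- [VSK+23] V. Varma et al. Explaining grokking through circuit efficiency. 2023.
- [WJF25] B. Wang, W. J. Johnston, S. Fusi. A mathematical theory for understanding when abstract representations emerge in neural networks. 2025.
- [YSL26] W. Yang, A. Saxe, P. Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843.
- [ZBVT24] Y. Zhao, T. Behnia, V. Vakilian, C. Thrampoulidis. Implicit geometry of next-token prediction. arXiv:2408.15417.
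- [ZDZ+21] Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.
- [ZPT26] Y. Zhao, I. Papadimitriou, C. Thrampoulidis. Structure before collapse. arXiv:2606.26749.
- [ZT25] Y. Zhao, C. Thrampoulidis. On the geometry of semantics in next-token prediction. arXiv:2505.08348.

## A From weight decay to margins

The following argument is of the kind used in [RZH03, ZBVT24]. It does not require $k\ge V$.

**Lemma 5.** *Suppose every context has admissible and inadmissible tokens. Let $(F^\circ,G^\circ)$ be feasible in dimension $k-1$. Then every limit geometry is a positive multiple of a feasible pair whose cost is at most that of $(F^\circ,G^\circ)$.*

*Proof.* Constants in this proof may depend on the data. Rescale the factors inversely so that $\|F^\circ\|_F^2=\|G^\circ\|_F^2=P$. Up to a constant, the cross-entropy is

$$\mathcal E=\sum_n\pi_n\operatorname{KL}\big(p(\cdot\mid d^n)\,\|\,\hat p_n\big),$$

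where $\hat p_n$ is the prediction.

Consider the vectors $(\sqrt t f_n^\circ,1)$ and $(\sqrt t g^\circ(y),\log p(y))$. Half their total squared norm is $tP+C_1$. Their predictions are exact after conditioning on $Y_{d^n}$, and the mass outside that set is $O(e^{-t})$. So they have $\mathcal E\le C_2e^{-t}$.

It follows that minimizers have $\mathcal E\to0$ as $\lambda\downarrow0$, and their norms diverge. Write half their squared norm as $t_\lambda P+C_1$. Comparison at equal norm gives $\mathcal E\le C_2e^{-t_\lambda}$.

The predicted probabilities of admissible tokens converge to positive limits, so differences between their logits stay bounded. For an inadmissible $y'$,

$$\hat p_n(y')\le-\log\hat p_n(Y_{d^n})\le\mathcal E/\pi_n.$$

Its logit is thus lower by at least $t_\lambda-O(1)$. After dividing the parameters by $\sqrt{t_\lambda}$, every limit point is feasible and has $\|F\|_F\|G\|_F\le\frac12(\|F\|_F^2+\|G\|_F^2)=P$. ∎

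## B A representation of low cost

**Lemma 6.** *W.h.p. there is a feasible pair in dimension $k-1$ with cost at most $a(J(\theta_*)+o(1))$.*

*Proof.* If $\theta_*=1$, use the linear code. Otherwise $\alpha<\infty$. By Lemma 9(b) below, a context of type $j$ has $|Y_d|=(1+o(1))a/\beta_j=O(m\log m)$.

Put $k'=\lfloor m\log^3m\rfloor-m-1$ and draw independent vectors $\rho_y\sim N(0,I_{k'}/k')$. By [DS01], the matrix with rows $\rho_y$, $y\in Y_d$, has smallest singular value at least $1-\sqrt{|Y_d|/k'}-t$ with probability at least $1-e^{-k't^2/2}$. W.h.p. this value is at least $1-o(1)$ for all sampled contexts.

Let $\phi_d$ be the shortest vector with $\langle\phi_d,\rho_y\rangle=1$ for all $y\in Y_d$. Then $\|\phi_d\|^2\le(1+o(1))a/\beta_j$. For $y\notin Y_d$, conditionally on $\phi_d$, the inner product is centered Gaussian with variance $O(\log^{-2}m)$. As $NV$ is polynomial in $m$, w.h.p. all these inner products are $o(1)$. Also $\|\rho\|_V^2=1+o(1)$. Fix a realization with these properties.

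With $t_j=\theta_*/D_j(\theta_*)$, set

$$g(y)=\Big(\sqrt{\theta_*/m}\,c^y,\ \sqrt{1-\theta_*}\,\rho_y\Big),\qquad
f_n=\Big(\frac{t_j\sqrt m}{2\sqrt{\theta_*}}\,d^n,\ \frac{1-t_j}{\sqrt{1-\theta_*}}\,\phi_{d^n}\Big),$$

where $j$ is the type of $d^n$. Omit the first block if $\theta_*=0$.

The logits are constant on admissible tokens, and the margin is at least $1-o(1)$. Moreover $\|g\|_V^2=1+o(1)$ and

$$\frac{\|f_n\|^2}{a}\le\frac{t_j^2}{\theta_*}+\frac{(1-t_j)^2}{\beta_j(1-\theta_*)}+o(1)=\frac1{D_j(\theta_*)}+o(1).$$

Rescale $f$ by $1+o(1)$, average over types, and pad with zeros. ∎

## C Dual certificates

In this appendix we fix one core size and call it $r$. This changes $a$ by a factor $1+o(1)$. Put $s=V2^{-r}$ and $\beta=\lim a/s<\infty$. We have

$$r=\Theta(\log m),\qquad 2^r=\Omega(m^4),\qquad s=\Omega(a),\qquad V=\Omega(m^5).$$

Let $\mathbb E_d$ average over *all* contexts of this size, and let $A$ be the core of $d$. The space $\mathcal H=L^2(\mathbb E_d)$ has $\log\dim\mathcal H=O(\log^2m)$. Let $\mathbb E_c$ average over the whole cube. The notation $\tilde O$ hides powers of $\log m$, and $m$ is always large.

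For an array $\Phi_d(y)$, with columns $\Phi(y)\in\mathcal H$, define

$$[\![\Phi]\!]^2=\sup_{\|u\|_V\le1}\mathbb E_d\langle\Phi_d,u\rangle_V^2=\Big\|\frac1V\sum_y\Phi(y)\otimes\Phi(y)\Big\|.$$

Call $\Phi$ **negligible** if $[\![\Phi]\!]^2=o(1/a)$. We use three properties of this norm.

- Multiplication by a function of $y$ bounded by $1$ does not increase it.
- Its square is subadditive on arrays supported on disjoint sets of tokens.
- For vector-valued $g$, we have $\mathbb E_d\|\langle\Phi_d,g\rangle_V\|^2\le[\![\Phi]\!]^2\|g\|_V^2$.

A function $\Phi_d(c)$ defines the array $\Phi_d(c^y)$. Its population operator $C_\Phi=\mathbb E_c\,\Phi(c)\otimes\Phi(c)$ satisfies

$$\|C_\Phi\|=\sup_{\mathbb E_cu^2\le1}\mathbb E_d(\mathbb E_c\Phi_du)^2.$$

Write $c_S=\prod_{i\in S}c_i$ and $d_S=\prod_{i\in S}d_i$. The restriction $x|_A$ sets the coordinates outside $A$ to zero. Define

$$\chi_d(c)=2^r\mathbf 1\{c|_A=d\}=\sum_{S\subseteq A}d_Sc_S,\qquad \xi_d=\chi_d-1-\langle d,c\rangle.$$

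### C.1 Estimates for the random vocabulary

**Lemma 7.** *Fix $H\subseteq[V]$.*

*(a) If $\sup_c\|\Phi(c)\|^2\le m^{1.1}$, then with probability at least $1-e^{-m^{2.1}}$,*

$$[\![\mathbf 1_H\Phi]\!]^2\le2\|C_\Phi\|+m^{-3/2}.$$

*(b) Let $\Phi^1,\dots,\Phi^M$, with $M\le m^2$, satisfy $\|C_{\Phi^l}\|_F\le m^{-6}$. With probability at least $1-m^{-1/2}$, every $\Phi=\sum_lt_l\Phi^l$ with $|t_l|\le1$ and every $H'\subseteq H$ satisfy*

$$[\![\mathbf 1_{H'}\Phi]\!]^2\le V^{-1}\max_{y\in H'}\|\Phi(c^y)\|^2+m^{-3/2}.$$

*Proof.* For independent matrices $0\preceq X_y\preceq LI$ in dimension $D$, the matrix Chernoff argument [Tro12] gives

$$\Big\|\sum X_y\Big\|\le(e-1)\Big\|\sum\mathbb EX_y\Big\|+L(\log D+t)$$

with probability at least $1-e^{-t}$. Taking $L=m^{1.1}$ and $t=m^{2.1}$ proves (a).

For (b), independent $c,c'$ satisfy

$$\mathbb E\langle\Phi^l(c),\Phi^{l'}(c')\rangle^2=\operatorname{tr}(C_{\Phi^l}C_{\Phi^{l'}})\le m^{-12}.$$

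So the off-diagonal part of $(V^{-1}\langle\Phi^l(c^y),\Phi^{l'}(c^{y'})\rangle)_{y,y'\in H}$ has expected Frobenius norm at most $m^{-6}$. By Markov's inequality, the sum of these $M^2$ norms is at most $m^{-3/2}$ with the stated probability. Finally, $[\![\mathbf 1_{H'}\Phi]\!]^2$ is the norm of the Gram matrix on $H'$ divided by $V$. Split that matrix into its diagonal and off-diagonal parts. ∎

**Lemma 8.** *Let $\Phi^{(\ell)}$, $2\le\ell\le r$, all have the first or all have the second of the forms*

$$\sum_{S\subseteq A,\,|S|=\ell}\gamma(A,S)d_Sc_S,\qquad\qquad \langle h_d,c\rangle\sum_{S\subseteq A,\,|S|=\ell}d_Sc_S.$$

*Here $|\gamma|\le\log^2m$, $h_d|_A=0$ and $\|h_d\|\le\log^2m$. The low part $\Phi^{\rm lo}=\sum_{\ell=2}^{12}\Phi^{(\ell)}$ and the high part $\Phi^{\rm hi}=\sum_{\ell\ge13}\Phi^{(\ell)}$ satisfy*

$$\|C_{\Phi^{\rm lo}}\|\le m^{-3/2},\qquad\sup_c\|\Phi^{\rm lo}(c)\|^2\le m^{1.1},\qquad\|C_{\Phi^{\rm hi}}\|_F\le m^{-6}.$$

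*Proof.* Let $\mathbb E_cu^2\le1$, with Fourier coefficients $\hat u(S)$. A set of size $\ell$ lies in $A$ with probability at most $(r/m)^\ell$. For the first form, averaging over signs gives $\mathbb E_d(\mathbb E_c\Phi_d^{(\ell)}u)^2\le(r/m)^\ell\log^4m$.

For the second form, Cauchy–Schwarz gives

$$(\mathbb E_c\Phi_d^{(\ell)}u)^2\le\|h_d\|^2\sum_{i\notin A}\Big(\sum_{S\subseteq A,\,|S|=\ell}d_S\hat u(S\cup\{i\})\Big)^2.$$

Bound $\|h_d\|$ and then average. In both cases,

$$\|C_{\Phi^{(\ell)}}\|\le(\ell+1)(r/m)^\ell\log^4m,\qquad \operatorname{tr}C_{\Phi^{(\ell)}}\le r^\ell\log^4m.$$

Different $\ell$ have different degrees in $c$, so their population operators add. Summing gives the first claim. The third follows by also using $\|C\|_F^2\le\|C\|\operatorname{tr}C$, which bounds the high part by $\tilde O(m^{-13/2})$. The second holds because $|\Phi_d^{\rm lo}(c)|=\tilde O(\sqrt m)$. ∎

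Partition the tokens into $K=\lceil\log r\rceil$ fixed folds $H_1,\dots,H_K$ of nearly equal size. Put

$$x_d^H=\frac1V\sum_{y\in H}\xi_d(c^y)c^y,\qquad \Sigma_H=\frac1V\sum_{y\in H}c^y(c^y)^\top,\qquad\varepsilon=\frac{\log^2m}{\sqrt m}.$$

The definitions give, for any vectors $h_d$,

$$\|\mathbb E_dx_d^H(x_d^H)^\top\|\le[\![\xi]\!]^2\|\Sigma_H\|,\qquad
[\![\mathbf 1_H\langle h_d,c\rangle]\!]^2\le\|\mathbb E_dh_dh_d^\top\|\,\|\Sigma_H\|. \tag{2}$$

**Lemma 9.** *The following hold w.h.p.*

*(a) The Gram matrix of $1,c_1,\dots,c_m$ under $\langle\cdot,\cdot\rangle_V$ is $I+o(1)$ in operator norm, and $\|\Sigma_{H_\nu}\|\le2/K$ for all $\nu$.*

*(b) For all $d$ and $\nu$, we have $|\langle\chi_d,1\rangle_V-1|\le\varepsilon$ and $\|x_d^{H_\nu^c}\|_\infty\le\varepsilon$.*

*(c) $a[\![\xi]\!]^2\le\beta+o(1)$ and $[\![\chi-1]\!]^2=O(r/m)$.*

*(d) For all $i$ and $u$, we have $\mathbb E_d[\langle\xi_d,u\rangle_V^2\mid i\in A]=O(r/m)\|u\|_V^2$.*

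*Proof.* For (a), an empirical Gram matrix on $n$ tokens has expected squared Frobenius error at most $(m+1)^2/n$. Apply Markov's inequality to the vocabulary and to each fold.

For (b), each quantity is $V^{-1}$ times a sum of independent centered variables whose size and variance are $O(2^r)$. Bernstein's inequality gives failure probability $e^{-\Omega(s\varepsilon^2)}=e^{-\Omega(\log^5m)}$. This permits a union bound over all contexts, folds and coordinates.

For (c), Lemmas 7 and 8 show that $\xi^{\rm lo}$ is negligible. Since $\|\xi^{\rm hi}(c)\|^2\le2^r$, they also give $[\![\xi^{\rm hi}]\!]^2\le1/s+m^{-3/2}$. The second claim then follows from (2) and $\mathbb E_ddd^\top=(r/m)I$.

For (d), let $d'$ be $d$ with coordinate $i$ erased. Then

$$\xi_d=(1+d_ic_i)(\chi_{d'}-1)-\langle d',c\rangle.$$

Given $i\in A$ and $d_i$, the law of $d'$ has density at most $2$ with respect to the uniform law on contexts of size $r-1$. Apply (c) and (2) at that size. ∎

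Call a family $(h_d)$ **tame** if

$$h_d|_A=0,\qquad\|h_d\|\le\log^2m,\qquad\|\mathbb E_dh_dh_d^\top\|=O(1/a).$$

For such a family define

$$T_h=\{c:\mathbb E_A\langle h_{c|_A},c\rangle^2\le r^{-1/2}\}.$$

We have $\mathbb E_c\mathbb E_A\langle h_{c|_A},c\rangle^2=\mathbb E_d\|h_d\|^2=O(m/a)=O(1/r)$. Hence $\Pr_c(c\notin T_h)=O(r^{-1/2})$.

**Lemma 10.** *Fix $H$, a tame family $h$, and $T\subseteq T_h$ with $\Pr_c(c\notin T)=O(r^{-1/2})$. With probability at least $1-2m^{-1/2}$,*

$$\mathbf 1_T\chi_d\langle h_d,c\rangle=\langle h_d,c\rangle+\mathbf 1_T\langle d,c\rangle\langle h_d,c\rangle+\mathcal R_d,\qquad a[\![\mathbf 1_H\mathcal R]\!]^2=O(r^{-1/4}).$$

*This holds simultaneously for $e^{O(m^2\log m)}$ fixed pairs $(h,T)$ with uniform constants, provided every $h$ is a combination, with coefficients in $[-1,1]$, of the same $m^2$ families that vanish on the core and have norm at most $\log^2m$.*

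*Proof.* With $\Phi_d=\xi_d\langle h_d,c\rangle$,

$$\mathcal R_d=-\mathbf 1_{T^c}\langle h_d,c\rangle+\mathbf 1_T\Phi_d^{\rm lo}+\mathbf 1_T\Phi_d^{\rm hi}.$$

A unit vector $v$ has $\mathbb E_c\langle v,c\rangle^4\le3$, so $\mathbb E_c\mathbf 1_{T^c}\langle v,c\rangle^2=O(r^{-1/4})$. The first term therefore has population operator of norm $O(r^{-1/4}/a)$. Lemma 7(a) bounds it and, together with Lemma 8, bounds the second term. Its failure probability allows the union bound.

For $c\in T$,

$$\mathbb E_d\chi_d(c)^2\langle h_d,c\rangle^2=2^r\mathbb E_A\langle h_{c|_A},c\rangle^2\le2^rr^{-1/2}.$$

Removing the terms with $|S|\le12$ changes the $\mathcal H$-norm by $\tilde O(\sqrt m)$. Thus $\|\Phi^{\rm hi}(c)\|^2=O(2^rr^{-1/2})$ on $T$. The high part is linear in $h$, so Lemma 7(b) bounds the third term for all pairs at once. ∎

### C.2 Construction

Let $\mathcal N$ be a $1/m$-net, in operator norm, of the symmetric $m\times m$ matrices with $\operatorname{tr}Q=0$ and $\|Q\|\le1$. We can take $0\in\mathcal N$ and $|\mathcal N|=e^{O(m^2\log m)}$. The certificate for $Q=0$ determines $R^2$, and the others give orthogonality.

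For $\|g\|_V=1$, write

$$B=(\bar g_1,\dots,\bar g_m),\qquad\Gamma=B^\top B,\qquad\theta=\operatorname{tr}\Gamma.$$

Lemma 9(a) gives

$$\|g-Bc\|_V^2=1-\theta+o(1), \tag{3}$$

and $R^2(g)=\theta+o(1)$ when $g$ is centered.

**Proposition 11.** *W.h.p. there are arrays $z^Q$, $Q\in\mathcal N$, with the following properties, uniformly in $Q$, $d$ and $g$.*

*(a) We have $z_d^Q\le0$ outside $Y_d$, $\|z_d^Q\|_V^2\le2^rm^{1.1}$, and*

$$-\frac1V\sum_{y\notin Y_d}z_d^Q(y)=\frac{1+o(1)}r\sum_{i\in A}(1+Q_{ii}).$$

*(b) If $\|g\|_V=1$ and $\zeta_d=\langle z_d^Q,g\rangle_V$, then for a constant $C$,*

$$a\,\mathbb E_d\|\zeta_d\|^2\le\theta+\beta(1-\theta)+2\operatorname{tr}(\Gamma Q)+C\|Q\|^2+o(1).$$

*(c) For $Q=0$, we have $\|\mathbb E_d\zeta_dd^\top-2B/m\|_F=o(1/m)$.*

*Proof.* We take $z^Q=Z^1-Z^2+Z^3$ and construct the three terms in turn. Write $\simeq$ for equality up to a negligible array.

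**Step 1: the margin constraints.** Put $\omega_i=(1+Q_{ii})/r\ge0$ and $\omega(S)=\sum_{i\in S}\omega_i$. Let $d^{\oplus i}$ be $d$ with sign $i$ reversed. Define

$$Z_d^1=\sum_{i\in A}\omega_i(\chi_d-\chi_{d^{\oplus i}})=\sum_{S\subseteq A}2\omega(S)d_Sc_S.$$

Its part of degree at least two differs from $\xi_d$ by

$$\Delta_d=\sum_{S\subseteq A,\,|S|\ge2}(2\omega(S)-1)d_Sc_S.$$

Since $\operatorname{tr}Q=0$, the sample mean $\omega(A)$ has expectation $1$ and variance at most $1/r$. For every $c$ it follows that

$$\|\Delta^{\rm hi}(c)\|^2\le2^r\,\mathbb E_A\Big[(\omega(A)-1)^2+\sum_{i\in A}\omega_i^2\Big]\le\frac{5\cdot2^r}r.$$

The array $\Delta$ is affine in the $m$ numbers $Q_{ii}$, and each of its $m+1$ generators is covered by Lemma 8. Lemma 7 therefore shows that $\Delta$ is negligible for all $Q\in\mathcal N$. Hence

$$Z_d^1\simeq\frac2r\sum_{i\in A}(1+Q_{ii})d_ic_i+\xi_d. \tag{4}$$

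**Step 2: removing chance correlations.** Put $h_d^\nu=x_d^{H_\nu^c}|_{A^c}$ and

$$Z_d^2=\sum_\nu\mathbf 1_{H_\nu}\mathbf 1_{T_{h^\nu}}\chi_d\langle h_d^\nu,c\rangle.$$

By Lemma 9(b), the discarded vector $x_d^{H_\nu^c}|_A$ has squared norm at most $r\varepsilon^2$. As it is supported on $A$, its second-moment matrix has norm at most $r\varepsilon^2\cdot r/m=\tilde O(m^{-2})$. Together with (2) and Lemma 9, this shows that $h^\nu$ is tame.

Next we bound the middle term in Lemma 10. Given $u$ with $\mathbb E_cu^2\le1$, let $U_{il}=\hat u(\{i,l\})$ for $i\ne l$ and $U_{ii}=0$. Then $\|U\|_F^2\le2$. Writing $U_i$ for the rows,

$$\mathbb E_c[u\langle d,c\rangle\langle h_d^\nu,c\rangle]=\sum_{i\in A}d_i\langle U_i,h_d^\nu\rangle.$$

Apply Lemma 9(d) to $\mathbf 1_{H_\nu^c}\langle U_i,c\rangle$ and use the norm bound on the discarded vector. This gives

$$\mathbb E_d[\langle U_i,h_d^\nu\rangle^2\mid i\in A]=\tilde O(1/m)\|U_i\|^2.$$

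By Cauchy–Schwarz over $i\in A$, the population operator of $\langle d,c\rangle\langle h_d^\nu,c\rangle$ has norm at most $r\cdot(r/m)\cdot\tilde O(1/m)=\tilde O(m^{-2})$.

This bound and tameness hold w.h.p., and they are properties of $h^\nu$ alone. That family depends only on tokens outside $H_\nu$. We may thus condition on those tokens and apply Lemmas 10 and 7(a) to $H_\nu$. Since $Kr^{-1/4}\to0$ and $Km^{-1/2}\to0$,

$$Z_d^2\simeq\sum_\nu\mathbf 1_{H_\nu}\langle h_d^\nu,c\rangle.$$

Now $h_d^\nu=x_d^{[V]}-x_d^{H_\nu}-x_d^{H_\nu^c}|_A$. The last vector contributes a negligible array by (2). For the middle one, both parts of (2) give

$$\Big[\!\Big[\sum_\nu\mathbf 1_{H_\nu}\langle x_d^{H_\nu},c\rangle\Big]\!\Big]^2\le K(2/K)^2[\![\xi]\!]^2=o(1/a).$$

Therefore

$$Z_d^2\simeq\langle x_d^{[V]},c\rangle. \tag{5}$$

**Step 3: the off-diagonal entries of $Q$.** Put

$$q_d=\frac2r(Qd)|_{A^c},\qquad b(c)=\frac2mc^\top Qc.$$

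Let $Q^\circ$ be the off-diagonal part of $Q$. For a unit vector $v$, averaging over signs and using Cauchy–Schwarz gives

$$\mathbb E_d\langle(Q^\circ d)|_A,v\rangle^2\le r(r/m)^2\sum_{i,l}v_i^2Q_{il}^2\le r^3/m^2. \tag{6}$$

The vector $(Qd)|_A-(Q^\circ d)|_A$ has entries $Q_{ii}d_i$. Both it and $Qd$ have second-moment matrices of norm at most $r/m$. So (6) shows that $q$ is tame.

Since $\operatorname{tr}Q=0$, the function $b$ is homogeneous of degree two, and $\mathbb E_cb^2\le8/m$. Set

$$T=T_q\cap\{|b|\le m^{-1/4}\},\qquad Z_d^3=\mathbf 1_T\chi_d(\langle q_d,c\rangle-b).$$

Then $\Pr_c(c\notin T)=O(r^{-1/2})$. The family $q$ is linear in the entries of $Q$, so Lemma 10 applies to all $Q\in\mathcal N$. By Lemma 9(c), the array $\mathbf 1_T(\chi_d-1)b$ is negligible. Hence

$$Z_d^3\simeq\langle q_d,c\rangle+\mathbf 1_T(\langle d,c\rangle\langle q_d,c\rangle-b).$$

Split the last bracket as $\eta_A+\psi_d$, where

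$$\eta_A=\frac2r\sum_{i\in A,\,t\notin A}Q_{ti}c_ic_t-b,\qquad
\psi_d=\frac2r\sum_{\substack{i,l\in A\\i\ne l}}d_id_l\sum_{t\notin A}Q_{tl}c_ic_t.$$

Take $u$ and $U$ as in Step 2. For $i,l\in A$,

$$\sum_{t\notin A}U_{it}Q_{tl}=(UQ)_{il}-(U_{AA}Q_{AA})_{il}.$$

Because $U$ has zero diagonal, $\mathbb E_A\|U_{AA}\|_F^2\le2(r/m)^2$. Similarly, $\mathbb E_A\sum_{i\ne l\in A}(UQ)_{il}^2\le2(r/m)^2$. Averaging over signs gives $\|C_\psi\|=O(m^{-2})$. Also

$$\mathbb E_c\eta_Au=\frac2r\sum_{i\in A}(UQ)_{ii}-\frac2m\operatorname{tr}(UQ)-\frac2r\operatorname{tr}(U_{AA}Q_{AA}).$$

The first two terms form a centered sample mean, with second moment at most $\frac4{rm}\|UQ\|_F^2\le2\|Q\|^2/a$. The last has second moment $\tilde O(m^{-2})$. Lemma 7(a) now gives, for all $Q\in\mathcal N$,

$$Z_d^3\simeq\langle q_d,c\rangle+\mathbf 1_T\eta_A,\qquad a[\![\mathbf 1_T\eta_A]\!]^2\le C\|Q\|^2+o(1). \tag{7}$$

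**Step 4: conclusion.** Outside $Y_d$, we have $z_d^Q=-\sum_{i\in A}\omega_i\chi_{d^{\oplus i}}$. On $Y_d$, we have $|z_d^Q|=2^r\tilde O(\sqrt m)$. Lemma 9(b) gives (a).

Combining (4)–(7),

$$\zeta_d=\frac2rB(I+Q)d+\langle\xi_d,g-Bc\rangle_V+\langle\mathbf 1_T\eta_A,g\rangle_V+\delta_d,\qquad\mathbb E_d\|\delta_d\|^2=o(1/a).$$

For fixed $A$, the first three terms have Fourier degree one, at least two, and zero in the signs of $d$. They are therefore orthogonal. The first has second moment

$$\frac1a\|B(I+Q)\|_F^2\le\frac1a\big(\theta+2\operatorname{tr}(\Gamma Q)+\theta\|Q\|^2\big).$$

Lemma 9(c) and (3) bound the second, and (7) bounds the third. This proves (b).

For (c), only the first and last terms correlate with $d$. The first contributes $2B/m$. The last contributes at most $\sqrt{r/m}\,(\mathbb E_d\|\delta_d\|^2)^{1/2}=o(1/m)$ in Frobenius norm. ∎

## D Proofs of Theorems 1 and 4

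**Passing to the sampled contexts.** Fix a type $j$ and use the notation of Appendix C for its core size. Let $\hat{\mathbb E}_j$ average over the sampled contexts of that type. W.h.p. there are $N_j=(w_j+o(1))N$ of them.

Condition on the vocabulary and the types, and consider

$$X_d=\Big(\sqrt{m/r}\,d,\ \sqrt{m/r}\,(\chi_d-1),\ \sqrt a\,z_d^Q\Big),$$

where the last two blocks carry $\|\cdot\|_V$. By Lemma 9 and Proposition 11, $\|X_d\|^2\le L=O(Vm^{1.1})$ and $\|\mathbb E_dX_d\otimes X_d\|=O(1)$. For $t\le1$, matrix Bernstein [Tro12] gives

$$\Pr\big(\|\hat{\mathbb E}_jX\otimes X-\mathbb E_dX\otimes X\|>t\big)\le2(m+2V)e^{-\Omega(N_jt^2/L)}.$$

With $t=m^{-0.1}$, the exponent is $\Omega(m^{2.7})$, so we may take a union bound over $\mathcal N$. Consequently, w.h.p. Proposition 11(b,c) and the bound on $[\![\chi-1]\!]$ hold with $\hat{\mathbb E}_j$ in place of $\mathbb E_d$. Also

$$\hat{\mathbb E}_jdd^\top=(r/m)(I+o(1)). \tag{8}$$

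None of these events depends on $p$, $\pi$ or the minimizer. The rest of the proof is deterministic. It applies to every sequence of limit geometries on these events, which gives the claimed uniformity.

**The lower bound.** By Lemmas 5 and 6, we can rescale a limit geometry so that it is feasible, $\|g\|_V=1$, and the numbers $M_j=\hat{\mathbb E}_j\|f_n\|^2/a$ satisfy

$$\sum_jw_jM_j\le J(\theta_*)+o(1). \tag{9}$$

This rescaling does not affect either theorem.

Fix $Q\in\mathcal N$. Put $\mu_n=\langle z_{d^n}^Q,1\rangle_V$ and $\kappa_n=\mathbf 1\{|\mu_n|\le m^{-1/4}\}$. Proposition 11(b), applied to a constant function, gives $\hat{\mathbb E}_j\mu_n^2=O(1/a)$. Hence $\hat{\mathbb E}_j\kappa_n=1-o(1)$.

Let $t_n$ be the common logit of the admissible tokens. Since $g$ is centered,

$$t_n=\frac{\langle f_n,\langle\chi_{d^n}-1,g\rangle_V\rangle}{\langle\chi_{d^n},1\rangle_V},\qquad\hat{\mathbb E}_j|t_n|=O\big(\sqrt{ar/m}\big)=O(r).$$

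Subtract $t_n$ from the logits. Feasibility and Proposition 11(a) give

$$\langle f_n,\zeta_{d^n}\rangle\ge\frac{1+o(1)}r\sum_{i\in A}(1+Q_{ii})-|t_n\mu_n|.$$

The first term is bounded, and its average is $1+o(1)$ by (8) and $\operatorname{tr}Q=0$. Therefore

$$\hat{\mathbb E}_j\kappa_n\langle f_n,\zeta_{d^n}\rangle\ge1-o(1). \tag{10}$$

Cauchy–Schwarz and Proposition 11(b) yield, uniformly in $Q\in\mathcal N$,

$$M_j\big(D_j(\theta)+2\operatorname{tr}(\Gamma Q)+C\|Q\|^2+o(1)\big)\ge1-o(1). \tag{11}$$

**Proof of Theorem 1.** Take $Q=0$. Along any subsequence on which $\theta$ and the $M_j$ converge, the limit $\theta_\infty$ lies in $[0,1]$ by (3). Inequalities (9) and (11) give

$$J(\theta_\infty)\le\sum_jw_j\lim M_j\le J(\theta_*).$$

The minimizer of $J$ is unique, so

$$\theta\to\theta_*,\qquad M_j\to1/D_j(\theta_*). \tag{12}$$

Since $R^2(g)=\theta+o(1)$, the theorem follows. ∎

**Proof of Theorem 4.** By (11) and (12),

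$$2\operatorname{tr}(\Gamma Q)+C\|Q\|^2\ge-o(1)$$

uniformly on $\mathcal N$. By approximation, this holds for all symmetric traceless $Q$ with $\|Q\|\le1$.

Note that $\sigma^2=\theta/m$. Let $W$ be the matrix sign of $\Gamma-\sigma^2I$, and take

$$Q=-\frac t2\Big(W-\frac{\operatorname{tr}W}mI\Big),\qquad0<t\le1.$$

We obtain $t\|\Gamma-\sigma^2I\|_*\le Ct^2+o(1)$. As $t$ is arbitrary, $\|\Gamma-\sigma^2I\|_*\to0$.

Write $B=E\Gamma^{1/2}$, where $E$ has orthonormal columns $e_i$. Applying $(\sqrt x-1)^2\le|x-1|$ to the eigenvalues of $\Gamma/\sigma^2$ gives

$$\frac1m\|B/\sigma-E\|_F^2\le\frac{\|\Gamma-\sigma^2I\|_*}{\theta}\to0. \tag{13}$$

This proves the claim about $\bar g_i$. With (3) and Lemma 9(a), it also proves the second display of the theorem.

For the embeddings, take $Q=0$ and abbreviate $D_j=D_j(\theta_*)$. We have (10), together with

$$\hat{\mathbb E}_j\|f_n\|^2=(1+o(1))a/D_j,\qquad\hat{\mathbb E}_j\|\zeta_{d^n}\|^2\le(1+o(1))D_j/a.$$

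Expanding the square shows that $\hat{\mathbb E}_j\|\kappa_nf_n-(a/D_j)\zeta_{d^n}\|^2=o(a)$. Cauchy–Schwarz in (10) also gives $\hat{\mathbb E}_j\kappa_n\|f_n\|^2\ge(1-o(1))a/D_j$, so $\hat{\mathbb E}_j(1-\kappa_n)\|f_n\|^2=o(a)$. Hence

$$\hat{\mathbb E}_j\|f_n-(a/D_j)\zeta_{d^n}\|^2=o(a).$$

By (8) and Proposition 11(c),

$$\Big\|\hat{\mathbb E}_jf_n(d^n)^\top-\frac r{2D_j}B\Big\|_F=o(r).$$

Averaging over types gives

$$\Big\|(\bar f_1,\dots,\bar f_m)-\frac r2J(\theta_*)B\Big\|_F=o(r).$$

Since $\|B\|_F^2\to\theta_*>0$, normalizing and applying (13) proves the claim about $\bar f_i$. ∎

## E Proof of Proposition 3

Stack $F$ and $G$ into a matrix $\Theta$. Objective (1) equals $\Psi(\Theta\Theta^\top)$ for a smooth convex function $\Psi$ on symmetric matrices. It is analytic and coercive in $\Theta$. By Łojasiewicz's theorem, every trajectory converges to a critical point.

At a critical point, put $S=\nabla\Psi(\Theta\Theta^\top)$, so that $S\Theta=0$. If $S\succeq0$, convexity shows that the point is a global minimizer.

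Suppose instead that $x^\top Sx<0$ for some $x$. Let $P$ be the negative gradient of the cross-entropy in the logits. Its rows sum to zero, and stationarity gives $\lambda F=PG$ and $\lambda G=P^\top F$. So the rows of $G$ sum to zero, and $\operatorname{rank}G\le V-1<k$. Choose a unit vector $v$ with $Gv=0$. Then $Fv=0$ as well, and

$$(\Theta+txv^\top)(\Theta+txv^\top)^\top=\Theta\Theta^\top+t^2xx^\top.$$

The Hessian of (1) therefore has a negative eigenvalue.

For a $C^1$ map with everywhere invertible derivative, the initial points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [LPP+19]. Applying this to the time-one map of the flow completes the proof. ∎
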